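# Sharp Cost of Higher-Order OTOCs and Free Cumulants in Parallel Replica Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The vectorized Heisenberg operator $|O_U\rangle\!\rangle$ carries the local-operator entanglement and the four-point out-of-time-ordered correlator (OTOC). It has been argued that higher-order correlations are a different kind of information. We determine how hard they are to extract. Let $U$ be an arbitrary unknown unitary in dimension $D$. For every fixed $k$, estimating the $2k$-point OTOC of two Pauli operators to small constant accuracy takes $\Theta(D^{2-2/\lceil k/2\rceil})$ parallel, non-adaptive uses of the dynamics. The lower bound allows any entangled input, controlled access to $U,U^\dagger,U^*,U^T$, and any joint measurement. Vectorized operators attain it. For $k\ge3$, the same number of copies of $|O_U\rangle\!\rangle$ is necessary and sufficient to estimate the $k$th free cumulant of an unknown bounded $O$, up to sign for odd $k$. In particular, the cumulant $\kappa_4$ that corrects the operator Page curve costs $\Theta(D)$ copies. If each replica may run an echo of $s$ evolutions, with $s$ dividing $k$, the OTOC law holds with $k$ replaced by $k/s$.

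---

***Introduction.—*** Two families of quantities are widely used to describe a Heisenberg operator $O_U=U^\dagger OU$. The first is built from the state

$$|O_U\rangle\!\rangle=(O_U\otimes\mathbb 1)|\phi^+\rangle,\qquad |\phi^+\rangle=D^{-1/2}\sum_i|ii\rangle ,$$

and includes the local-operator entanglement (LOE) [1]. The second consists of the correlators

$$\mathrm{OTOC}^{(k)}=\langle (O_UX)^k\rangle,\qquad \langle\cdot\rangle=\mathrm{tr}[\,\cdot\,]/D ,$$

and the free cumulants $\kappa_k$. These organize the full Eigenstate Thermalization Hypothesis (ETH) [2], and OTOCs beyond four points have now been measured [3].

Dowling and Pappalardi [4] computed the LOE under Haar dynamics. They found the Page curve, with higher cumulants appearing only in corrections of order $1/D$. From this they proposed a boundary between properties of the vectorized operator and higher-point correlations. They also asked whether some scheme could isolate the correlations hidden in the corrections.

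Since $|O_U\rangle\!\rangle$ determines $O_U$ up to a sign, such a boundary must be a statement about cost. The same question arises for protocols that replace time reversal by several replicas, such as randomized measurements, thermofield doubles and teleportation [5]. How many replicas do they need at order $k$? Can a better input state outperform the vectorized operator?

In this work we answer both questions for black-box dynamics. At fixed $k$ and small constant accuracy, the optimal number of parallel uses of $U$ is

$$M=\Theta\!\left(D^{\,2-2/\lceil k/2\rceil}\right). \tag{1}$$

The cost is constant for $k=1,2$, of order $D$ for $k=3,4$, and of order $D^{4/3}$ for $k=5,6$. It then climbs towards the cost $D^2$ of tomography. No input state improves on vectorized operators by more than a constant factor. Equation (1) also gives the number of copies of $|O_U\rangle\!\rangle$ needed for $\kappa_k(O)$, up to sign, when $k\ge3$.

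Earlier hardness results for OTOCs include exponential bounds for adaptive experiments that cannot reverse time [6], and bounds on learning many four-point functions [7]. They concern different access models. In ours, each four-point function is easy.

The closest earlier work is on spectra. Exponents of the form (1) are known for classical sketches of Schatten norms [8] and for integer Rényi entropies of a mixed state [9]. Nearly quadratic lower bounds for spectrum estimation were proved recently [10,11]. These quantum results treat copies of a given mixed state, such as the marginal $O_U^2/D$. Here the experimenter holds both halves of $|O_U\rangle\!\rangle$, or chooses the input to $U$ freely. Our main contribution is the lower bound in this setting. The matching upper bound adapts known cycle estimators [8,9,12].

***Replica Experiments.—*** Let $O$ and $X$ be known traceless Hermitian unitaries. An *echo of depth $s$* is a product of consecutive letters of the periodic word

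$$\cdots X\,U^\dagger O\,U\,X\,U^\dagger O\,U\cdots$$

that contains at most $s$ letters $U$ or $U^\dagger$, or the complex conjugate of such a product. The empty product is allowed. An *$(M,s)$ experiment* has three stages:

1. Prepare any $U$-independent state of $M$ replicas of the system and an ancilla.
2. Apply one echo of depth $s$ to each replica. The ancilla controls the choice of echoes coherently.
3. Make any joint measurement.

For $s=1$ this is the most general parallel strategy with controlled $U,U^\dagger,U^*,U^T$. It includes every measurement on $M/2$ copies of $|O_U\rangle\!\rangle=(U^\dagger\otimes U^T)|O\rangle\!\rangle$. Below, $c$ and $C$ are positive absolute constants whose values may change, and $C_k$ depends only on $k$.

**Theorem 1.** *Let $1\le s\le k$ and $15k/D\le\eta\le1/10$. Let $M_*$ be the least $M$ for which some $(M,s)$ experiment estimates $\mathrm{OTOC}^{(k)}$ within $\eta$, with probability at least $2/3$, for every $U$. Then*

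$$c\,\frac{(D/k)^2}{(\eta D/k)^{2/r_-}}\;\le\; M_*\;\le\; C_k\,\frac{D^2}{(\eta D)^{2/r_+}},\qquad r_-=\Big\lceil\frac{\lfloor k/s\rfloor}{2}\Big\rceil,\quad r_+=\Big\lceil\frac{k}{2s}\Big\rceil. \tag{2}$$

The exponents agree whenever $s$ divides $k$, and so for all $k$ when $s=1$. The lower bound is uniform in $k$. For $N$ qubits, $s=1$ and $k=N$, it gives $\Omega(D^2/N^2)$.

Free cumulants are defined by $\langle O^k\rangle=\sum_{\pi\in NC(k)}\prod_{B\in\pi}\kappa_{|B|}$, where $NC(k)$ is the set of non-crossing partitions [13]. Thus $\kappa_k$ equals $\langle O^k\rangle$ plus a polynomial in lower moments, and is homogeneous of degree $k$ in $O$. For odd $k$, its sign cannot be read from $|O_U\rangle\!\rangle$.

**Theorem 2.** *Fix $k\ge3$ and $0<\eta\le2^{-k/2}/4$. Let $O$ be an unknown Hermitian operator with $\langle O\rangle=0$, $\langle O^2\rangle=1$ and $\|O\|\le2$. Let $U$ be unknown and Haar random. The task is to estimate $\kappa_k(O)$ for even $k$, or $|\kappa_k(O)|$ for odd $k$, within $\eta$ and with probability at least $2/3$, for every such $O$. As $D\to\infty$, the number of copies of $|O_U\rangle\!\rangle$ that is necessary and sufficient is $\Theta(D^{2-2/\lceil k/2\rceil})$.*

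The upper bounds are proved in App. D. Both lower bounds follow from one statement about a ring of unitaries, for which we first need some representation theory.

***Fusion Rules and their Asymptotics.—*** The irreducible representations $\pi_\lambda$ of $\mathrm U(d)$ are labeled by non-increasing $\lambda\in\mathbb Z^d$. Write $d_\lambda$ for the dimension, $\chi_\lambda$ for the character, and $N_{\lambda\sigma}^{\lambda'}$ for the multiplicity of $\pi_{\lambda'}$ in $\pi_\lambda\otimes\pi_\sigma$. We use the following standard facts [14].

- A polynomial of degree at most $M$ in the entries of $g$ and $g^*$ involves only representations with $\|\lambda\|_1\le M$.
- *Weyl formula.* With $l_i=\lambda_i-i$, one has $d_\lambda=\prod_{i<j}(l_i-l_j)/(j-i)$.
- *Pieri rule.* $\pi_\lambda\otimes\mathrm{Sym}^p$ is the multiplicity-free sum of those $\pi_\nu$ with $\nu_1\ge\lambda_1\ge\nu_2\ge\dots\ge\nu_d\ge\lambda_d$ and $\sum_i(\nu_i-\lambda_i)=p$.
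- *Branching rule.* $\pi_\sigma$ has a nonzero $\mathrm U(d-1)$-invariant vector exactly when $\sigma=\sigma_{pq}:=(p,0,\dots,0,-q)$ with $p,q\ge0$. That vector is unique up to scale.

The dimension of $\sigma_{pq}$ is

$$d_{pq}=\frac{p+q+d-1}{d-1}\binom{p+d-2}{p}\binom{q+d-2}{q}. \tag{3}$$

The next lemma holds for every shape $\lambda$. This is what lets us treat arbitrary inputs.

**Lemma 3.** *Let $1\le M\le cd^2$.*

*(a) Let $\|\lambda\|_1\le M$. Let $R_i=d_{\lambda'}/d_\lambda$ as $\lambda'$ runs over the constituents of $\pi_\lambda\otimes\pi_{\sigma_{10}}$, or over those of $\pi_\lambda\otimes\pi_{\sigma_{01}}$. Then*

$$\sum_i\max(R_i,R_i^{-1})\le5d,\qquad \sum_i\min(R_i,R_i^{-1})\le \frac{CM}{d}.$$

*(b) Let $\nu_{pq}=\max_{\|\lambda\|_1\le M}\sum_{\lambda'}N_{\lambda\sigma_{pq}}^{\lambda'}$. Then $\sum_{p+q\ge2}\nu_{pq}/d_{pq}\le CM/d^2$.*

The proofs are in Apps. A and B.

***Hidden Holonomy on a Ring.—*** Let $g=(g_1,\dots,g_n)\in\mathrm U(d)^n$, with holonomy $H=g_n\cdots g_1$. Call a family of unit vectors $\Psi_g$ *admissible of degree $M$* if:

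(i) $\Psi_g$ is a polynomial of degree at most $M$ in the entries of the $g_a$ and $g_a^*$;

(ii) $\langle\Psi_{hgh'}|\Psi_{hg'h'}\rangle=\langle\Psi_g|\Psi_{g'}\rangle$ for all $h,h'\in\mathrm U(d)^n$.

Let $\mu_j$ be the law of

$$g_a=v_a(\mathbb 1_j\oplus u_a)v_{a-1}^\dagger,\qquad v_0:=v_n,$$

where the $v_a\in\mathrm U(d)$ and $u_a\in\mathrm U(d-j)$ are independent and Haar distributed. Then $\mu_0$ is the Haar measure. Under $\mu_j$ we have $\mathrm{tr}H=j+\mathrm{tr}\,u$ with $u$ Haar. Since $\mathbb E|\mathrm{tr}\,u|^2=1$,

$$\mu_j\big(|\mathrm{tr}H-j|\le10\big)\ge0.99. \tag{4}$$

**Proposition 4.** *Let $\Psi$ be admissible of degree $M\ge1$. Put $\rho_j=\int|\Psi_g\rangle\langle\Psi_g|\,d\mu_j$ and $r=\lceil n/2\rceil$. For all $n\ge1$ and $1\le j\le d/2$,*

$$\|\rho_j-\rho_0\|_1\le j\,(CM/d^2)^{r/2}.$$

*Proof.* We first take $j=1$. We may assume $M\le cd^2$, since otherwise the claim is trivial for large $C$.

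*Normal form.* By (ii), $\langle\Psi_g|\Psi_{g'}\rangle$ is a positive-definite class function of $g^{-1}g'$. It therefore equals $\sum_{\boldsymbol\lambda}w_{\boldsymbol\lambda}\chi_{\boldsymbol\lambda}(g^{-1}g')/d_{\boldsymbol\lambda}$, where $w$ is a probability distribution on representations $\boldsymbol\lambda=(\lambda^1,\dots,\lambda^n)$ of $\mathrm U(d)^n$. By (i), $\|\lambda^a\|_1\le M$ on the support of $w$.

Families with equal inner products differ by an isometry. So we may take the form familiar from covariant estimation [15],

$$\Psi_g=\bigoplus_{w_{\boldsymbol\lambda}>0}\sqrt{w_{\boldsymbol\lambda}/d_{\boldsymbol\lambda}}\;\pi_{\boldsymbol\lambda}(g),$$

with the Hilbert–Schmidt inner product on each block. By Schur orthogonality, $\rho_0$ is block diagonal and equals the scalar $w_{\boldsymbol\lambda}/d_{\boldsymbol\lambda}^2$ on block $\boldsymbol\lambda$.

*Blocks of the difference.* Let $\Delta=\rho_1-\rho_0$ and $\mu=\mu_1-\mu_0$. Then

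$$\|\Delta_{\boldsymbol\lambda\boldsymbol\lambda'}\|_2^2=\frac{w_{\boldsymbol\lambda}w_{\boldsymbol\lambda'}}{d_{\boldsymbol\lambda}d_{\boldsymbol\lambda'}}\iint(\chi^*_{\boldsymbol\lambda}\chi_{\boldsymbol\lambda'})(g^{-1}g')\,d\mu\,d\mu=\frac{w_{\boldsymbol\lambda}w_{\boldsymbol\lambda'}}{d_{\boldsymbol\lambda}d_{\boldsymbol\lambda'}}\sum_{\boldsymbol\sigma}N_{\boldsymbol\lambda\boldsymbol\sigma}^{\boldsymbol\lambda'}\Big\|\int\pi_{\boldsymbol\sigma}\,d\mu\Big\|_2^2 .$$

The trivial $\boldsymbol\sigma$ contributes zero. For every other $\boldsymbol\sigma$, only $\mu_1$ contributes.

Averaging over $u_a$ projects onto the $\mathrm U(d-1)$-invariant vector, so each $\sigma^a$ must be of the form $\sigma_{pq}$. Each $v_a$ occurs once in factor $a$ and once, conjugated, in factor $a+1$. Averaging over it forces $\sigma^a=\sigma^{a+1}$, joins the two open indices, and gives a factor $1/d_{pq}$. Hence $\int\pi_{\boldsymbol\sigma}d\mu$ is $d_{pq}^{-n}$ times a cyclic shift of the $n$ tensor factors, and its squared norm is $d_{pq}^{-n}$. We obtain

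$$\|\Delta_{\boldsymbol\lambda\boldsymbol\lambda'}\|_2^2=\frac{w_{\boldsymbol\lambda}w_{\boldsymbol\lambda'}}{d_{\boldsymbol\lambda}d_{\boldsymbol\lambda'}}\,\mathcal N_{\boldsymbol\lambda\boldsymbol\lambda'},\qquad \mathcal N_{\boldsymbol\lambda\boldsymbol\lambda'}=\sum_{p+q\ge1}\ \prod_{a=1}^n\frac{N_{\lambda^a\sigma_{pq}}^{\lambda'^a}}{d_{pq}}. \tag{5}$$

The matrix $\mathcal N$ is symmetric, because $\sigma_{pq}$ and $\sigma_{qp}$ are conjugate representations.

*Trace norm.* Let $t_x$ be the eigenvalues of $\rho_0$, and let $Z=\mathrm{sign}\,\Delta$. In the eigenbasis of $\rho_0$, we have $\sum_{x,y}|Z_{xy}|^2(t_x+t_y)/2=\mathrm{tr}\rho_0Z^2\le1$. Applying Cauchy–Schwarz to $\mathrm{tr}Z\Delta$ gives the Bures $\chi^2$ bound [16],

$$\|\Delta\|_1^2\le\sum_{x,y}\frac{2|\Delta_{xy}|^2}{t_x+t_y}.$$

Insert Eq. (5) and write $R=d_{\boldsymbol\lambda'}/d_{\boldsymbol\lambda}$. This gives

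$$\|\Delta\|_1^2\le\sum_{\boldsymbol\lambda,\boldsymbol\lambda'}\frac{2w_{\boldsymbol\lambda}w_{\boldsymbol\lambda'}}{w_{\boldsymbol\lambda}R+w_{\boldsymbol\lambda'}/R}\,\mathcal N_{\boldsymbol\lambda\boldsymbol\lambda'}\le4\max_{w_{\boldsymbol\lambda}>0}\sum_{\boldsymbol\lambda'}\mathcal N_{\boldsymbol\lambda\boldsymbol\lambda'}\min(R,R^{-1}). \tag{6}$$

For the last step, the fraction is at most $2w_{\boldsymbol\lambda}R$ and at most $2w_{\boldsymbol\lambda'}/R$. It is therefore at most $2(w_{\boldsymbol\lambda}+w_{\boldsymbol\lambda'})\min(R,R^{-1})$, and we use the symmetry of $\mathcal N$.

*Counting.* In the terms with $p+q\ge2$, bound the minimum by $1$. By Lemma 3(b), they contribute at most

$$\sum_{p+q\ge2}(\nu_{pq}/d_{pq})^n\le(CM/d^2)^n\le(CM/d^2)^r .$$

In the two terms with $p+q=1$, write $R=\prod_aR^{(a)}$, with one dimension ratio for each link. Since $n\ge2r-1$, either $r$ of these ratios are at most $1$, or $r$ of them are at least $1$. In both cases

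$$\min(R,R^{-1})\le\sum_{|S|=r}\ \prod_{a\in S}\min\big(R^{(a)},1/R^{(a)}\big)\prod_{a\notin S}\max\big(R^{(a)},1/R^{(a)}\big).$$

The sum over $\boldsymbol\lambda'$ now factorizes over the links. By Lemma 3(a), each of the two terms is at most $2^nd^{-n}(CM/d)^r(5d)^{n-r}$. As $n\le2r$, this is at most $(20CM/d^2)^r$. This proves the case $j=1$.

*Larger $j$.* Fix $0\le i<j$. The restricted family $u\mapsto\Psi_{\mathbb 1_i\oplus u}$ on $\mathrm U(d-i)^n$ is admissible of degree $M$. Apply the case $j=1$ to it, using $d-i\ge d/2$. Its two states $\tilde\rho_0,\tilde\rho_1$ differ by at most $(CM/d^2)^{r/2}$ in trace norm.

By (ii), each transformation $g_a\mapsto v_ag_av_{a-1}^\dagger$ acts as a unitary on the span of the $\Psi_g$. The Haar average of these unitaries is a channel that maps $\tilde\rho_0$ to $\rho_i$ and $\tilde\rho_1$ to $\rho_{i+1}$. Channels contract the trace norm, and summing over $i$ completes the proof. ∎

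***Cost of Correlators and Cumulants.—*** We now encode $H$ in the quantities of interest.

*Lower bound in Theorem 1.* Put $d=\lfloor D/2k\rfloor$ and $n=\lfloor k/s\rfloor$. In App. C we construct, for each $g\in\mathrm U(d)^n$, a random unitary $U$ with two properties:

- $\mathrm{OTOC}^{(k)}=(2k\,\mathrm{Re}\,\mathrm{tr}H+D-2kd)/D$.
- The averaged final state of any $(M,s)$ experiment is a $g$-independent channel applied to an admissible family of degree $M$.

Choose $j=\lfloor\eta D/k\rfloor+21$. The assumed range of $\eta$ implies $D/k\ge150$, $j\le d/2$ and $j\le3\eta D/k$.

On the events in Eq. (4), the values of the OTOC under $\mu_0$ and $\mu_j$ differ by at least $2k(j-20)/D>2\eta$. A successful estimator therefore identifies the ensemble with probability at least $2/3-0.01$. This forces $M\ge1$ and $\|\rho_j-\rho_0\|_1\ge1/2$. Proposition 4 gives $M\ge c\,d^2(2j)^{-2/r_-}$, which implies the lower bound in Eq. (2). ∎

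*Lower bound in Theorem 2.* Put $n=k$ and $d=\lfloor D/k\rfloor$, and define

$$W_g=\sum_{a\in\mathbb Z_k}|a\rangle\langle a-1|\otimes g_a,\qquad O_g=\zeta\,(W_g+W_g^\dagger)\oplus0,\qquad \zeta=\sqrt{D/2kd}.$$

For $k\ge3$ and large $D$, the operator $O_g$ is traceless and normalized, with $\|O_g\|\le2$. Moreover,

$$\langle\!\langle O_g|O_{g'}\rangle\!\rangle=\frac1{kd}\sum_a\mathrm{Re}\,\mathrm{tr}\,g_a^\dagger g_a' .$$

So $|O_g\rangle\!\rangle^{\otimes M}$ is admissible of degree $M$. Conjugating by a Haar unitary is a channel on these copies.

We have $\mathrm{tr}W_g^i=0$ for $0<|i|<k$, and $\mathrm{tr}W_g^k=k\,\mathrm{tr}H$. The moments of $O_g$ below order $k$ are thus independent of $g$, and

$$\kappa_k(O_g)=b+\zeta^{k-2}\,\mathrm{Re}\,\mathrm{tr}H/d .$$

Here $b$ does not depend on $g$. It vanishes for odd $k$, because all lower odd moments do.

Take $j=\lfloor d/2\rfloor$. On the events in Eq. (4), the target quantity differs between $\mu_0$ and $\mu_j$ by $2^{-k/2}-o(1)>2\eta$. As before, Proposition 4 gives $M\ge c\,d^{2-2/\lceil k/2\rceil}$. ∎

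***Relation to Chaotic Dynamics.—*** Theorem 2 gives the boundary proposed in Ref. [4] an operational meaning. The cumulants become readable from the vectorized operator in pairs, with $|\kappa_{2r-1}|$ and $\kappa_{2r}$ appearing at $D^{2-2/r}$ copies. The quantity $\kappa_4$, which enters the first correction to the operator Page curve, can be isolated with $O(D)$ copies. No measurement succeeds for all bounded operators with $o(D)$ copies.

Theorem 1 also bears on tests of freeness, the late-time signature of chaos in the full ETH [2]. In the construction of App. C, all OTOCs of order $1,\dots,k-1$ are $O(k/D)$. For fixed $k$, the OTOC of order $k$ tends to zero under $\mu_0$, as freeness requires, and to $1/2$ under $\mu_{\lfloor d/2\rfloor}$. Detecting this first violation of freeness already has the full cost (1).

***Discussion.—*** The exponent has a simple reading. Multiplying two vectorized operators is a Bell projection, which succeeds with probability of order $D^{-2}$. A trace of $2r$ operators is the overlap of two products of $r$ operators. Among $M$ copies there are about $M^r$ ways to form such a product, so a signal appears when $M^rD^{2-2r}\sim1$. Proposition 4 shows that no entangled input beats this count.

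Theorem 1 also prices echo depth. An OTOC of order $k=12$ needs $\Theta(D^{5/3})$ replicas at depth $1$, $\Theta(D^{4/3})$ at depth $2$, $\Theta(D)$ at depth $3$, and a constant number at depth $6$.

The results have three limitations. First, the lower bounds are worst-case, and the hard instances are not generated by local Hamiltonians. Second, the model excludes feedback between rounds and general operations between evolutions. Third, the two exponents in Eq. (2) differ when $s$ does not divide $k$ and $\lfloor k/s\rfloor$ is even.

***Outlook.—*** The main open problem is whether a nearly quadratic bound survives a fixed number of fully adaptive rounds. Property (ii) can fail in that setting, so a new argument is needed. It would also be useful to know how much prior knowledge of a local Hamiltonian lowers the cost, and what replaces $D$ at finite temperature.

---

## Supplemental Material

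### Appendix A: Dimension Ratios for a Single Box

We prove Lemma 3(a), using the generating function that underlies Kerov's transition measure [17]. It suffices to treat $\sigma_{10}$. The other case follows by passing to the conjugate weight $\lambda_i^*=-\lambda_{d+1-i}$.

Let $m$ be the number of distinct entries of $\lambda$. The absolute values of $m$ distinct integers sum to at least $(m^2-1)/4$, so

$$m\le\sqrt{4M+1}\le3\sqrt M. \tag{A1}$$

There are $m$ rows $i$ in which $\lambda_i$ can be raised by one, with dimension ratios $R_i$. There are $m$ rows $j$ in which $\lambda_j$ can be lowered by one, with ratios $R_j'$. For these rows put $x_i=l_i+1$ and $y_j=l_j$, and define

$$G(z)=\prod_{j=1}^d\frac{z-l_j}{z-l_j-1}.$$

After cancellation, the $x_i$ are the poles of $G$ and the $y_j$ are its zeros. They are all distinct integers. The Weyl formula identifies the residues:

$$G(z)=1+\sum_i\frac{R_i}{z-x_i},\qquad \frac1{G(z)}=1-\sum_j\frac{R_j'}{z-y_j}.$$

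Expanding at infinity gives $\sum_iR_i=\sum_jR_j'=d$. Differentiating $1/G$ at $x_i$ gives

$$\frac1{R_i}=\sum_j\frac{R_j'}{(x_i-y_j)^2}. \tag{A2}$$

For each $j$, we have $\sum_i(x_i-y_j)^{-2}\le\pi^2/3<4$. Hence $\sum_iR_i^{-1}\le4d$, and the first inequality of the lemma follows.

For the second, compare with $\lambda=0$, where $G_0(z)=1+d/z$. Set $z=\mathrm id$. For real $l$,

$$\Big|\partial_l\log\frac{z-l}{z-l-1}\Big|=\frac1{|z-l|\,|z-l-1|}\le\frac1{d^2}.$$

So $G(z)=G_0(z)e^\delta$ with $|\delta|\le M/d^2\le1$. Taking real parts in the partial fraction expansion of $z(G-1)$,

$$\sum_iR_i\frac{x_i^2}{d^2+x_i^2}=-\mathrm{Re}\big[z(G(z)-G_0(z))\big]\le\sqrt2\,d\,|e^\delta-1|\le\frac{3M}d .$$

Under conjugation, lowering $\lambda$ at position $y_j$ becomes raising $\lambda^*$ at position $-(y_j+d)$. Applying the last bound to both $\lambda$ and $\lambda^*$ gives

$$\sum_{|x_i|\ge d/4}R_i\le\frac{51M}d,\qquad \sum_{|y_j+d|\ge d/4}R_j'\le\frac{51M}d. \tag{A3}$$

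For $x_i\le-d/4$, bound $\min(R_i,R_i^{-1})$ by $R_i$. These terms total at most $51M/d$.

For $x_i>-d/4$, bound the minimum by $R_i^{-1}$ and use Eq. (A2). The terms with $y_j\ge-3d/4$ total at most $4\cdot51M/d$. In the remaining terms $x_i-y_j>d/2$, so they total at most $md/(d/2)^2\le12M/d$. Altogether,

$$\sum_i\min(R_i,R_i^{-1})\le267M/d. \qquad∎$$

### Appendix B: Higher Fusion Channels

We prove Lemma 3(b). The representation $\sigma_{pq}$ is contained in $\mathrm{Sym}^p\otimes(\mathrm{Sym}^q)^*$.

In the Pieri rule, only the first entry of each run of equal entries can change. So $\pi_\lambda\otimes\mathrm{Sym}^p$ has at most $\binom{p+m-1}p$ constituents, each with at most $2m$ distinct entries. By the conjugate rule, each of these yields at most $\binom{q+2m-1}q$ constituents when tensored with $(\mathrm{Sym}^q)^*$.

Put $t=6\sqrt M$, so that $t\ge2m$ by Eq. (A1). With Eq. (3),

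$$\frac{\nu_{pq}}{d_{pq}}\le f_pf_q,\qquad f_p=\prod_{i=0}^{p-1}\frac{t+i}{d-1+i}.$$

These numbers satisfy

$$(d-2+p)f_p-(d-1+p)f_{p+1}=(d-2-t)f_p .$$

For $1\le M\le cd^2$ with $c$ small, we have $t+2\le d/2$. Telescoping then gives $\sum_{p\ge1}f_p\le2f_1$ and $\sum_{p\ge2}f_p\le2f_2$. Therefore

$$\sum_{p+q\ge2}f_pf_q=2\sum_{p\ge2}f_p+\Big(\sum_{p\ge1}f_p\Big)^2\le4f_2+4f_1^2\le\frac{CM}{d^2}. \qquad∎$$

### Appendix C: Echoes as Paths on a Ring

We may choose $O$ and $X$ conveniently. Indeed, if $X=AX_0A^\dagger$ and $O=BO_0B^\dagger$, set $U=BU_0A^\dagger$. Each echo then changes only by known unitaries at its two ends, and the OTOCs are unchanged.

*The unitary.* Take an oriented ring with $2k$ vertices and $2k$ edges. Write $\mathbb C^D=(\mathbb C^{2k}\otimes\mathbb C^d)\oplus\mathcal R$, where the first factor labels the edges. Let $X$ exchange the two edges that meet at each even vertex. Let $O$ exchange the two that meet at each odd vertex. On the even-dimensional remainder $\mathcal R$, let $O=X$ be any traceless Hermitian unitary, and let $U=\mathbb 1$.

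Mark $n$ edges, numbered in cyclic order, so that each arc between them has at least $2s$ vertices. This is possible because $2sn\le2k$. For a path $\gamma$, let $g(\gamma)$ be the ordered product with a factor $g_a$ for each forward crossing of marked edge $a$, and a factor $g_a^\dagger$ for each backward crossing.

Draw an independent Haar unitary $V_v\in\mathrm U(d)$ at every vertex, and set

$$T(\gamma)=V_{\mathrm{end}(\gamma)}\,g(\gamma)\,V_{\mathrm{start}(\gamma)}^\dagger,\qquad U=\sum_e|e\rangle\langle e|\otimes T(e),$$

where each edge $e$ is traversed from its even end to its odd end.

Now apply an echo to $|e\rangle\otimes|x\rangle$. Picture a particle at the even end of $e$ if the first letter applied is $X$ or $U$, and at the odd end otherwise. The letters $X$ and $O$ switch to the other edge at the current vertex. The letters $U$ and $U^\dagger$ carry the particle across the current edge. The echo therefore permutes the edge labels in a fixed way and multiplies $|x\rangle$ by $T(\gamma)$, or by $T(\gamma)^*$ for a conjugated echo. The path $\gamma$ is non-backtracking, has at most $s$ edges, and depends only on $e$ and the echo.

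In particular, $O_UX$ advances by two edges. Its powers of order $1,\dots,k-1$ are traceless on the ring. Its $k$th power winds once around the ring, with $k$ labels travelling in each direction. Hence

$$\mathrm{tr}(O_UX)^k=2k\,\mathrm{Re}\,\mathrm{tr}H+\dim\mathcal R .$$

*The family.* Purify the initial state and write it as $\sum_\omega|\omega\rangle|\psi_\omega\rangle$. Here $\omega$ lists the chosen echoes and, for each replica, its edge label or the fact that it lies in $\mathcal R$. Replicas in $\mathcal R$ undergo a fixed unitary, and we treat them as part of the ancilla. For every other replica $i$, the label $\omega$ fixes a path $\gamma_i$ and a flag $\#_i$ that indicates whether to conjugate. Define

$$\Psi_g(V)=\sum_\omega|\omega\rangle\otimes\bigotimes_i\Big[g(\gamma_i)V^\dagger_{\mathrm{start}(\gamma_i)}\Big]^{\#_i}|\psi_\omega\rangle .$$

This is a unit vector in the space of square-integrable vector-valued functions of $V=(V_v)$.

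The final state of the experiment, averaged over $V$, is obtained from $\Psi_g$ by applying the factors $V_{\mathrm{end}(\gamma_i)}^{\#_i}$, permuting the edge labels, and tracing out $V$. This channel does not depend on $g$. Each path crosses at most one marked edge, so property (i) holds.

*Invariance.* Replace $g_a$ by $hg_a$, and call the new tuple $\tilde g$. Let $Q$ be the first $s$ vertices after marked edge $a$. Every path of at most $s$ edges that crosses $a$ backwards starts in $Q$. Every other such path that starts in $Q$ crosses no marked edge. Therefore

$$\tilde g(\gamma)=h^\alpha g(\gamma)h^{-\beta},$$

with the following exponents:

| Path | $\alpha$ | $\beta$ |
|---|---|---|
| crosses $a$ forwards | 1 | 0 |
| crosses $a$ backwards | 0 | 1 |
| starts in $Q$ and does not cross $a$ | 1 | 1 |
| any other | 0 | 0 |

We have $\beta=1$ exactly when the path starts in $Q$. The factors $h^{-\beta}$ are thus absorbed by the measure-preserving substitution $V_v\mapsto V_vh$ for $v\in Q$. The factors $h^\alpha$ form a unitary controlled by $\omega$. So a single unitary, independent of $g$, maps $\Psi_g$ to $\Psi_{\tilde g}$.

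Reversing the orientation of the ring exchanges $g_a$ and $g_a^\dagger$, and gives the same conclusion for $g_a\mapsto g_ah$. This proves property (ii). ∎

### Appendix D: Optimal Estimators

We use a quantum U-statistic [12] together with one norm computation.

*Variance bound.* Let $Y$ be Hermitian on $t$ copies of a unit vector $\psi$. Given $m\ge t$ copies, let $\bar Y$ be the average of $Y$ over all ordered $t$-tuples of distinct copies. A measurement of $\bar Y$ has mean $y=\langle\psi^{\otimes t}|Y|\psi^{\otimes t}\rangle$. Its standard deviation satisfies

$$\|(\bar Y-y)\psi^{\otimes m}\|\le\sum_{\emptyset\ne S\subseteq\{1,\dots,t\}}\binom m{|S|}^{-1/2}\|\varphi_S\|, \tag{D1}$$

where $\varphi_S$ is $Y\psi^{\otimes t}$ contracted with $\psi$ in every slot outside $S$.

To see this, split each slot of $Y\psi^{\otimes t}$ into its components along $\psi$ and orthogonal to $\psi$. The term that is orthogonal in exactly the slots $S$ has norm at most $\|\varphi_S\|$. After averaging over tuples, it becomes an average of $\binom m{|S|}$ mutually orthogonal vectors of no larger norm. The term $S=\emptyset$ is $y\,\psi^{\otimes m}$.

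*Norm computation.* Let $\mathsf C_p$ be the multiplication map

$$\mathsf C_p|B_1\rangle\!\rangle\cdots|B_p\rangle\!\rangle=|B_1\cdots B_p\rangle\!\rangle .$$

Contract $\mathsf C_p^\dagger|Z\rangle\!\rangle$ with fixed vectors $|B_i\rangle\!\rangle$ in all but $\ell\ge1$ slots. In the orthonormal basis $\sqrt D\,|x\rangle\langle y|$ of the remaining slots, the components have modulus

$$D^{\ell/2-1}\prod_{i\in\mathbb Z_\ell}|(Z_i)_{y_ix_{i+1}}| .$$

Here $Z_i$ is the product of the fixed matrices, including $Z^\dagger$, that lie between consecutive open slots. The squared norm of the contracted vector is therefore

$$D^{\ell-2}\prod_i\mathrm{tr}Z_i^\dagger Z_i\le D^{2\ell-2}\,\|Z\|^2\prod_i\|B_i\|^2. \tag{D2}$$

For $\ell=0$, the same bound holds without the power of $D$.

Choose $m=\lceil KD^2(\eta D)^{-2/r}\rceil$, where $K$ is large and $1/D\le\eta\le1$. Then

$$D^{2\ell-2}/m^\ell\le\eta^2/K\qquad\text{for }1\le\ell\le r. \tag{D3}$$

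*Upper bound in Theorem 1.* Let $F=O_UX$ and $r=r_+$. Since $k\le2sr$, we can write $k=\sum_{i=1}^r(a_i+b_i)$ with integers $0\le a_i,b_i\le s$. Let $I$ be the set of values taken by the $a_i$ and the $-b_i$, and define

$$\psi=|I|^{-1/2}\sum_{a\in I}|a\rangle|F^a\rangle\!\rangle .$$

Each $F^a$ is a product $E_1E_2$ of two echoes of depth $s$. We have $|E_1E_2\rangle\!\rangle=(E_1\otimes E_2^T)|\phi^+\rangle$, and $E_2^T$ is again an echo of depth $s$. So one copy of $\psi$ uses two replicas. Take

$$Y=\tfrac12|I|^r\,|{-b_1},\dots,-b_r\rangle\langle a_1,\dots,a_r|\otimes\mathsf C_r^\dagger\mathsf C_r+\mathrm{h.c.}$$

Its mean is $\mathrm{Re}\langle F^k\rangle$. This equals $\mathrm{OTOC}^{(k)}$, which is real because $XFX=F^\dagger$. By Eqs. (D1)–(D3), the standard deviation is at most $C_k\eta/\sqrt K$. Chebyshev's inequality gives the claim once $K$ is large in terms of $k$.

For $s=1$ and even $k$, we have $I=\{1,-1\}$. Then $\psi$ is obtained from one plain copy of $|O_U\rangle\!\rangle$ by controlled applications of $X$ and $X^T$. For odd $k$, it also contains the reference $|\mathbb 1\rangle\!\rangle$, which fixes the sign. ∎

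*Upper bound in Theorem 2.* Let $\psi=|O_U\rangle\!\rangle$ and $r=\lceil k/2\rceil$. For $2\le i\le k$,

$$\langle O^i\rangle=\langle\psi^{\otimes p}|\mathsf C_p^\dagger\mathsf C_{p'}|\psi^{\otimes p'}\rangle,\qquad \{p,p'\}=\{\lceil i/2\rceil,\lfloor i/2\rfloor\}.$$

We estimate $\kappa_k$ if $k$ is even, and $\kappa_k^2$ if $k$ is odd. In both cases the target is a polynomial in these moments, and each monomial contains an even number of odd moments.

Choose $p>p'$ for half of the odd moments in a monomial, and $p<p'$ for the other half. The tensor product of the corresponding maps $\mathsf C_p^\dagger\mathsf C_{p'}$ is then an operator on a fixed number of copies. Let $Y$ be its Hermitian part. The mean of $Y$ is the monomial.

Suppose $S$ leaves $\ell_1,\ell_2,\dots$ slots open in the factors of this tensor product, or of its adjoint. Each $\ell_i$ is at most $r$. By Eq. (D2) and $\|O\|\le2$, the square of the corresponding contribution to Eq. (D1) is at most

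$$C_k\prod_{i:\,\ell_i\ge1}\frac{D^{2\ell_i-2}}{m^{\ell_i}} .$$

For $m=\lceil KD^{2-2/r}\rceil$, this is at most $C_k/K$. We estimate each monomial on a separate batch of copies. For odd $k$, we estimate $\kappa_k^2$ within $\eta^2$ and take the square root of the positive part. Choosing $K$ large in terms of $k$ and $\eta$ completes the proof. ∎
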